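\documentclass[final,1p,times,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{frontmatter}
\title{The matrix--vector cost of the time-ordered exponential of a semidefinite matrix polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many matrix--vector products are needed to solve $u'=-A(t)u$ on $[0,1]$ with accuracy $\eps$, where $A(t)$ is a real symmetric matrix polynomial of fixed degree $d$ with spectrum in $[0,L]$. For a constant matrix, this number has order $L^{1/2}\log^{1/2}(1/\eps)$. We prove that the order is the same for $d=1$, and that it is $L^{2/3}\log^{1/3}(1/\eps)$ for every $d\ge2$. These are worst-case statements over all matrix sizes, in exact arithmetic, for large $L$ and $e^{-L}\le\eps\le1/L$. The exponent $2/3$ persists at any sufficiently small fixed accuracy. The upper bounds come from a discretization of the $\star$-product in which the resulting Stein-type equation is triangular. The lower bounds hold for all adaptive randomized algorithms.
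\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper studies the number of matrix--vector products needed to solve
\begin{equation}\label{eq:ode}
u'(t)=-A(t)u(t),\qquad u(0)=v,\qquad t\in[0,1],
\end{equation}
with error at most $\eps\|v\|$, when $A(t)$ is real symmetric and $0\preceq A(t)\preceq LI$. The solution is the action on $v$ of a time-ordered exponential. Such systems come from diffusion with time-dependent coefficients, evolving networks, and imaginary-time quantum dynamics. The stiffness $L$ is usually large, and products with $A(t)$ dominate the work.

For constant $A$ the answer is classical. Chebyshev and Lanczos methods need $O(\sqrt{L\log(1/\eps)})$ products when $\eps\ge e^{-L}$ \cite{TalEzer,DK,HL}, and the polynomial degree cannot be reduced \cite{AA}; see \cite{Survey} for a survey. For time-dependent problems, Chebyshev polynomials are used within time steps, as in stabilized Runge--Kutta methods \cite{VHS} and propagators with iterative time ordering \cite{Ndong}. A stabilized step of length $h$ costs about $\sqrt{Lh}$ products, so the total cost depends on how small $h$ must be as $L$ grows. We know of no earlier result that decides whether the square-root cost survives time dependence.

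The $\star$-product writes the solution of \eqref{eq:ode} as a resolvent, by a formula that is the same for constant and variable $A$ \cite{Giscard}. It has led to a Lanczos method \cite{GP}, to bounds for approximation by $\star$-polynomials \cite{PozzaBest}, and to a Legendre discretization \cite{PVB}. Pozza and Zahid \cite{PZ} apply this discretization to a constant matrix. They obtain the exponential on a whole interval from a Stein equation, which they solve by Arnoldi projection at a competitive cost. They bound the truncation error by re-expanding the $\star$-resolvent, and suggest that other expansions could do better. Since the formulation does not distinguish the two cases, one would like to know whether some basis and some solver make the variable case as cheap as the constant one. Degree bounds for $\star$-polynomials do not settle this, because one $\star$-product acts on an entire vector-valued function of time.

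We show that the answer depends on the second derivative of $A$. Let $A(t)$ be a polynomial of degree at most $d$, where $d\ge 2$ is fixed, and let $\|A''(t)\|\le K\le L$. Put
\begin{equation}\label{eq:Psi}
\Psi(\ell):=\sqrt{L\ell}\,\Big(1+\frac K\ell\Big)^{1/6}.
\end{equation}
Let $e^{-L}\le\eps\le\eps_0$, where $\eps_0>0$ is an absolute constant. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal number $m$ of products, in exact arithmetic and in the worst case over all matrix sizes, satisfies
\begin{equation}\label{eq:main}
c\,\Psi\big(\log(1/\eps)\big)\le m\le C_d\,\Psi\big(\log(L/\eps)\big).
\end{equation}
The two sides have the same order when $\eps\le1/L$. In that range, affine time dependence costs no more than a constant matrix, up to a constant factor, whereas quadratic time dependence raises the cost to $L^{2/3}\log^{1/3}(1/\eps)$. The upper bound is attained by a deterministic method that returns the solution on the whole interval. The lower bound holds for randomized algorithms that return only $u(1)$, and it excludes a cost $o(L^{2/3})$ already at the fixed accuracy $\eps_0$. Corollary~\ref{cor:main} extends the result to sufficiently smooth nonpolynomial coefficients when $\eps$ is a power of $1/L$.

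The method expands $u$ in modified Bessel functions. For constant $A$ it is the Chebyshev method of \cite{TalEzer,DK}, and Bessel expansions of forcing terms appear in \cite{KJ}. The disc on which we continue $u$ analytically is the one in the Nevanlinna--Sokal theorem on Borel summation \cite{Sokal}. The lower bound uses a tridiagonal chain and a hidden rotation, as do the lower bounds for linear systems \cite{NY,Chewi,DEM}. Its new ingredient is a quadratic family that forces an algorithm to work on about $K^{1/3}$ chains separately.

The paper proceeds as follows. Section~\ref{sec:form} fixes the computational model and derives the matrix equation. Section~\ref{sec:trunc} bounds its truncation error. Section~\ref{sec:method} gives the algorithm and its cost, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} lists what remains open.

\section{Mathematical Formulation}\label{sec:form}

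Norms are Euclidean, Hilbert space, or induced norms. We write $c,C$ for positive absolute constants and $C_d$ for constants depending only on $d$. Their values may change from line to line.

Let $\mathcal A_d(L,K)$ be the set of real symmetric matrix polynomials of degree at most $d$, of any size, such that
\begin{equation}\label{eq:class}
0\preceq A(t)\preceq LI,\qquad \|A''(t)\|\le K,\qquad t\in[0,1].
\end{equation}
An \emph{algorithm with $m$ products} knows $v$ and the parameters of the class. At most $m$ times, it chooses $t\in[0,1]$ and a vector $w$, and receives $A(t)w$. Its choices and its output are arbitrary measurable functions of the previous answers and of a random seed. It solves the \emph{endpoint problem} if, for every admissible $A$ and $v$, it returns a vector within $\eps\|v\|$ of $u(1)$ with probability at least $1/2$. It solves the \emph{interval problem} if it returns a function within $\eps\|v\|$ of $u(t)$ for all $t\in[0,1]$, with the same probability.

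Let $\Theta(t-s)$ be the Heaviside function, and let $(F\star G)(t,s)=\int F(t,\tau)G(\tau,s)\,d\tau$. The formula $u(t)=[\Theta\star(\delta I+A\Theta)^{-\star}](t,0)\,v$ of \cite{Giscard} expresses the Volterra equation
\begin{equation}\label{eq:volterra}
u(t)+\sum_{j=0}^dA_j\int_0^t s^ju(s)\,ds=v,\qquad A(t)=\sum_{j=0}^dt^jA_j .
\end{equation}
To discretize it, we need the coefficient matrices of integration and of multiplication by $t$. We choose a basis in which both are triangular. Given $\beta>0$, let
\[
\psi_k(t):=e^{-\beta t}I_k(\beta t)=\frac1\pi\int_0^\pi e^{\beta t(\cos\theta-1)}\cos(k\theta)\,d\theta,\qquad k\ge0,
\]
where $I_k$ is the modified Bessel function. Put $\nu_0=1$ and $\nu_k=2$ for $k\ge1$. By Neumann's theorem \cite[\S16.11]{Watson}, every entire function is the locally uniform sum of a series in the functions $I_k(\beta t)$. Applying this to $e^{\beta t}f(t)$, we obtain for entire $f$
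\begin{equation}\label{eq:neumann}
f(t)=\sum_{k=0}^\infty\nu_k[f]_k\,\psi_k(t),\qquad [f]_k:=\big(T_k(1+\partial_t/\beta)f\big)(0),
\end{equation}
where $T_k$ is the Chebyshev polynomial. The formula for the coefficients follows by termwise differentiation, since the integral above gives $[\psi_k]_j=\delta_{jk}/\nu_k$.

\begin{lem}\label{lem:stein}
Define strictly lower triangular matrices $E,D$, with indices $0,\dots,m$, by
\[
E_{ki}=\frac{\nu_i(k-i)}\beta\quad(i<k),\qquad D_{ki}=\frac{\nu_ik}\beta\quad(i<k,\ k-i\text{ odd}),
\]
all other entries being zero. Let $y_k=[u]_k$, and let $Y$ have rows $y_0^T,\dots,y_m^T$. Then
\begin{equation}\label{eq:stein}
Y+\sum_{j=0}^dED^jYA_j=\mathbf 1v^T,
\end{equation}
where $\mathbf 1$ is the vector of ones. The matrix $Y$ can be computed with $(d+1)m$ products.
\end{lem}

\begin{proof}
Let $F(t)=\int_0^tf$. The Chebyshev recurrence gives $[F]_0=0$, $[F]_1=[f]_0/\beta$, and
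\[
[F]_{k+1}-2[F]_k+[F]_{k-1}=\frac2\beta[f]_k,\qquad k\ge1.
\]
Hence $[F]_k=\sum_iE_{ki}[f]_i$. For a polynomial $p$ we have $(p(\partial_t)(tf))(0)=(p'(\partial_t)f)(0)$. Also $T_k'=k\sum_i\nu_iT_i$, where the sum is over $0\le i<k$ with $k-i$ odd. Hence $[tf]_k=\sum_iD_{ki}[f]_i$. Since $u$ is entire and $[1]_k=1$, Eq.~\eqref{eq:volterra} implies \eqref{eq:stein}.

Let $y_k^{(j)}=[t^ju]_k$, the transpose of row $k$ of $D^jY$. It depends only on $y_0,\dots,y_k$. Forward substitution gives $y_0=v$, $y_1=v-A_0v/\beta$, and
\begin{equation}\label{eq:rec}
y_{k+1}=2y_k-y_{k-1}-\frac2\beta\sum_{j=0}^dA_jy_k^{(j)},\qquad k\ge1.
\end{equation}
Each $A_j$ is a fixed linear combination of the values of $A$ at any $d+1$ distinct points. Thus the sum in \eqref{eq:rec} costs $d+1$ products.
\end{proof}

Equation~\eqref{eq:stein} plays the role of the Stein equation in \cite{PZ}. Because it is triangular, its solution contains the exact coefficients of $u$. The only error in the approximation
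\[
u_m(t):=\sum_{k=0}^m\nu_ky_k\psi_k(t)
\]
is therefore the tail of the series \eqref{eq:neumann}.

\section{Truncation error}\label{sec:trunc}

For constant $A$ with $0\preceq A\preceq 2\beta I$ we have $y_k=T_k(I-A/\beta)v$, so the coefficients are bounded. For variable $A$ they may grow. The aim of this section is Theorem~\ref{thm:trunc}, which shows that the terms of the series still have Gaussian decay, provided that $u$ is controlled on the disc
\[
\mathbb D_R:=\{t\in\C:\ |t|^2\le R\re t\}
\]
with diameter $[0,R]$. The first lemma provides this control. It involves neither $\|A\|$ nor $\|A'\|$.

\begin{lem}\label{lem:disc}
Let $A$ be a real symmetric matrix polynomial. Suppose that $A(t)\succeq0$ on $[-R,R]$ and that $\|A''(t)\|\le K$ for complex $|t|\le R$. Then $\|u(t)\|\le e^{KR^3}\|v\|$ on $\mathbb D_R$.
\end{lem}

\begin{proof}
Let $P(t)=A(0)+tA'(0)$, so that $\|A(t)-P(t)\|\le KR^2/2$ for $|t|\le R$. A point of $\mathbb D_R$ has the form $t=re^{i\theta}$, with $|\theta|<\pi/2$ and $0\le r\le R\cos\theta$. The Hermitian part of $e^{i\theta}P(t)$ is
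\[
\cos\theta\,A(0)+r\cos(2\theta)A'(0)=\cos\theta\;P(s),\qquad s=\frac{r\cos2\theta}{\cos\theta}\in[-R,R].
\]
Since $P(s)\succeq-\frac12KR^2I$, the Hermitian part of $e^{i\theta}A(t)$ is at least $-KR^2I$. Hence
\[
\frac d{dr}\|u(re^{i\theta})\|^2\le2KR^2\|u(re^{i\theta})\|^2 ,
\]
and integration along the ray gives the bound.
\end{proof}

\begin{lem}\label{lem:coef}
Let $A$ be a real symmetric matrix polynomial with $\|A(t)\|\le\beta$ for complex $|t|\le R$. Suppose that $\|u(t)\|\le M$ on $\mathbb D_R$, and put $\Lambda=\beta R$. Then
\[
\|y_k\|\le
\begin{cases}
2(1+\Lambda)M\,e^{12k^2/\Lambda},& k<\Lambda/2,\\
M\,(2e^5k/\Lambda)^k,&k\ge\Lambda/2.
\end{cases}
\]
\end{lem}

\begin{proof}
Note that $\|y_0\|=\|v\|\le M$. We shall use the inequality
\begin{equation}\label{eq:cheb}
|T_k(x+z)|\le\exp\Big(\frac{k|z|}{\sqrt{1-x^2}}\Big),\qquad -1<x<1,\quad z\in\C.
\end{equation}
To prove it, write $x+z=\cos(\theta+i\varphi)$ with $\varphi\ge0$. Then $|T_k(x+z)|\le e^{k\varphi}$, and
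\[
|z|^2=(\cos\theta-x\cosh\varphi)^2+(1-x^2)\sinh^2\varphi\ge(1-x^2)\varphi^2 .
\]

Let $1\le k<\Lambda/2$. Put $t_0=2k/\beta<R$, $\Xi=\beta t_0^2/R=4k^2/\Lambda$, and $p(s)=T_k(1+s/\beta)$. By the residue theorem,
\begin{equation}\label{eq:contour}
y_k=\frac1{2\pi i}\oint u(t)O(t)\,dt,\qquad O(t):=\sum_{j=0}^k\frac{p^{(j)}(0)}{t^{j+1}},
\end{equation}
for any contour that winds once around $0$. The function $O(t)$ is the integral of $e^{-ts}p(s)$ along any path from $0$ that ends with a ray in the direction $\bar t$. For $|t|\ge t_0$, let $\sigma=\beta t_0^2/|t|^2\le\beta$. We use the segment from $0$ to $-\sigma$, followed by the ray $s=-\sigma+r\bar t/|t|$, $r\ge0$. On the segment, $|p|\le1$. On the ray, we apply \eqref{eq:cheb} with $x=1-\sigma/\beta$. Since $1-x^2\ge\sigma/\beta$, it gives $|p(s)|\le e^{r|t|/2}$. Consequently,
\begin{equation}\label{eq:split}
O(t)=-\int_0^\sigma e^{ts}p(-s)\,ds+e^{\sigma t}O_1(t),\qquad |O_1(t)|\le\frac2{|t|}.
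\end{equation}

As the contour in \eqref{eq:contour}, take the boundary of $\mathbb D_R\cup\{|t|\le t_0\}$. It consists of two arcs. On the arc contained in $\partial\mathbb D_R$ we have $\sigma\re t=\Xi$ and $2/|t|\le\beta$. Thus $|O(t)|\le2\beta e^\Xi$, and this arc contributes at most $\Lambda Me^\Xi$.

On the other arc, $|t|=t_0$, $\sigma=\beta$, and $\beta\re t\le\Xi$. The first term of \eqref{eq:split} is then an entire function of $t$. We may therefore integrate it along the chord that joins the ends of the arc. The chord lies in $\mathbb D_R$, and $\beta\re t=\Xi$ on it, so the contribution is at most $\Lambda Me^\Xi$. For the second term, let $w(t)=e^{\beta t}u(t)$, which satisfies $w'=(\beta I-A)w$. We have $0\preceq\beta I-A(0)\preceq2\beta I$. For $\theta\in[0,1]$, the Schwarz lemma gives $\|A(\theta t)-A(0)\|\le2\beta\theta t_0/R$. Hence the Hermitian part of $t(\beta I-A(\theta t))$ is at most $2(1+\theta)\Xi I$. Integration in $\theta$ gives $\|w(t)\|\le Me^{3\Xi}$, so the second term contributes at most $2Me^{3\Xi}$. The sum of the three contributions gives the first bound.

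Now let $k\ge\Lambda/2$. For $|t|\le R$ we have $\|w(t)\|\le Me^{2\Lambda}\le Me^{4k}$. For $j\le k$, Cauchy's estimate gives
\[
\beta^{-j}\|w^{(j)}(0)\|\le Me^{4k}j!\,\Lambda^{-j}\le Me^{4k}(2k/\Lambda)^k .
\]
Moreover, $y_k=(T_k(\partial_t/\beta)w)(0)$, and the absolute values of the coefficients of $T_k$ sum to $|T_k(i)|\le e^k$. This gives the second bound.
\end{proof}

\begin{thm}\label{thm:trunc}
Let $c_0=e^{-8}$. Under the assumptions of Lemma~\ref{lem:coef},
\[
\max_{0\le t\le c_0R}\|u(t)-u_m(t)\|\le4(1+\Lambda)M\sum_{k>m}\exp\Big(-\min\Big\{\frac{k^2}{2\Lambda},\,k\Big\}\Big).
\]
\end{thm}

\begin{proof}
Let $x=\beta t\le c_0\Lambda$. The generating function $e^{x\cosh\theta}=\sum_{k\in\mathbb Z}I_k(x)e^{k\theta}$ has nonnegative terms. Therefore
\[
0\le\psi_k(t)\le\exp\big(x(\cosh\theta-1)-k\theta\big),\qquad\theta\in\R .
\]
For $k<\Lambda/2$, take $\theta=13k/\Lambda<6.5$. In this range $\cosh\theta-1\le8\theta^2$. Since $8\cdot13^2c_0<1/2$, we get $\psi_k(t)\le e^{-12.5k^2/\Lambda}$. For $k\ge\Lambda/2$, the power series of $I_k$ gives $\psi_k(t)\le(x/2)^k/k!\le(ec_0\Lambda/(2k))^k$. It remains to multiply these bounds by those of Lemma~\ref{lem:coef} and sum.
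\end{proof}

\section{Numerical Method}\label{sec:method}

Lemma~\ref{lem:disc} allows intervals of length about $(\lambda/K)^{1/3}$ at the price of a factor $e^\lambda$. The Gaussian decay in Theorem~\ref{thm:trunc} absorbs this factor. The lemma needs positivity on both sides of the starting point, so we shorten the intervals near $0$ and $1$.

\subsection{Algorithm}

Let $A\in\mathcal A_d(L,K)$, with $0\le K\le L$ and $e^{-L}\le\eps\le e^{-2}$. By Lagrange interpolation, there is a constant $C_d\ge2$ such that $\|A(t)\|\le C_dL$ and $\|A''(t)\|\le C_dK$ for complex $|t|\le2$. Set
\[
\beta=C_dL,\qquad\lambda=\tfrac12\log(L/\eps),\qquad R_-=\frac\lambda{2L},\qquad R_+=\Big(1+\frac K\lambda\Big)^{-1/3}.
\]
Then $1\le\lambda\le L$ and $R_-\le R_+\le1$. Let $C'_d\ge2$ be a constant, to be fixed in the proof below. Start from $t_0=0$ and $v_0=v$, and repeat the following steps until $t_j=1$.
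\begin{itemize}
\item[\textbf{1.}] Set $R_j=\max\{R_-,\min\{R_+,t_j,1-t_j\}\}$, $\ t_{j+1}=\min\{1,t_j+c_0R_j\}$, and $m_j=\lceil C_d'\sqrt{\beta R_j\lambda}\,\rceil$.
\item[\textbf{2.}] Solve \eqref{eq:stein} by the recurrence \eqref{eq:rec}, with the polynomial $A(t_j+\cdot)$, the vector $v_j$, and $m=m_j$.
\item[\textbf{3.}] Return $u_{m_j}(t-t_j)$ for $t\in[t_j,t_{j+1}]$, and let $v_{j+1}$ be its value at $t_{j+1}$.
\end{itemize}

\subsection{Computational Cost}

\begin{thm}\label{thm:upper}
Let $d\ge0$, $0\le K\le L$, and $e^{-L}\le\eps\le e^{-2}$. The algorithm above solves the interval problem on $\mathcal A_d(L,K)$ with at most $C_d\Psi(\log(L/\eps))$ products.
\end{thm}

\begin{proof}
At step $j$, Lemma~\ref{lem:coef} applies with $M=e^{C_d\lambda}\|v_j\|$. Indeed, if $R_j>R_-$, then $[t_j-R_j,t_j+R_j]\subset[0,1]$ and $KR_j^3\le\lambda$, so we can use Lemma~\ref{lem:disc}. If $R_j=R_-$, we use the trivial bound $e^{\beta R_j}\|v_j\|$.

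The number $\Lambda=\beta R_j$ satisfies $\lambda\le\Lambda\le C_dL$. For $k>m_j$ we have $\min\{k^2/(2\Lambda),k\}\ge k\sqrt{\lambda/\Lambda}$. By Theorem~\ref{thm:trunc}, the local error is at most
\[
4(1+\Lambda)\sqrt\Lambda\;e^{(C_d-C_d')\lambda}\|v_j\| .
\]
There are $n\le1+1/(c_0R_-)\le CL$ steps, and both $L$ and $1/\eps$ are at most $e^{2\lambda}$. We can thus fix $C_d'$ so that the local error is at most $\eps\|v_j\|/(2n)$. The exact propagator is a contraction on $[0,1]$. Hence the global error is at most $((1+\eps/(2n))^n-1)\|v\|\le\eps\|v\|$.

By Lemma~\ref{lem:stein}, the number of products is at most $C_d\sqrt{L\lambda}\sum_j\sqrt{R_j}$. There are at most $C/R_+$ steps with $R_j=R_+$. Along the steps with $R_j=t_j$, the radii increase at least geometrically. Along those with $R_j=1-t_j$, they decrease at least geometrically. These two groups contribute at most $C$ to the sum. Every other step has $R_j=R_-$ and starts within $R_-$ of an endpoint, so there are at most $C$ of them. Thus $\sum_j\sqrt{R_j}\le CR_+^{-1/2}$, and the cost is at most $C_d\Psi(\lambda)$. Since $\Psi$ is increasing, the theorem follows.
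\end{proof}

\section{Lower bound}\label{sec:lower}

The aim of this section is the first inequality in \eqref{eq:main}, stated as Theorem~\ref{thm:lower}. We first reduce arbitrary algorithms to those that work in the span of their previous answers. We then construct a quadratic problem for which this span must be large.

\subsection{Reduction to span sequences}

A \emph{span sequence} for $(A,v)$ is a sequence of subspaces
\[
V_0=\R v,\qquad V_j=V_{j-1}+\R A(t_j)w_j,\qquad w_j\in V_{j-1}.
\]
The next lemma is a variant of the reduction to block Krylov methods in \cite{Chewi,DEM}.

\begin{lem}\label{lem:span}
Suppose that an algorithm with $m$ products solves the endpoint problem on $\mathcal A_d(L,K)$. Let $A(t)$ be a polynomial of degree at most $d$ whose coefficients are bounded self-adjoint operators on a real Hilbert space, and assume \eqref{eq:class}. Then, for every $v$, there is a span sequence with $\dist(u(1),V_m)\le3\eps\|v\|$.
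\end{lem}

\begin{proof}
Compress $A$ to the finite-dimensional span of all products of at most $k$ of its coefficients applied to $v$. This preserves \eqref{eq:class} and the terms of order at most $k$ in the Picard series. It therefore changes $u(1)$ by at most $2\|v\|\sum_{j>k}L^j/j!$. For $k\ge m$, it also preserves the span sequences of length $m$. Taking $k$ large, it suffices to obtain the bound $2\eps\|v\|$ for matrices, say of size $N$.

On $\R^{N\times N'}$ with the Frobenius norm, define $\hat A(t)X=A(t)X$ and $\hat v=ve_1^T$. Let $U$ be a Haar-distributed orthogonal map of this space, and run the algorithm on $(U^T\hat AU,U^T\hat v)$. Denote its queries by $(t_j,x_j)$, $j\le m$, and its output by $x_{m+1}$.

We sample $U$ as the run proceeds. At each stage, $U^T$ has been revealed on a subspace $\mathcal V$, initially $\R\hat v$. Conditionally on the past, $U$ is a uniformly distributed isometry from $(U^T\mathcal V)^\perp$ onto $\mathcal V^\perp$. When $x_j$ is produced, the image of its component orthogonal to $U^T\mathcal V$ is thus uniform on a sphere in $\mathcal V^\perp$. We sample it as a multiple of the projection onto $\mathcal V^\perp$ of a new independent standard Gaussian matrix $G_j$. We then add $Ux_j$ to $\mathcal V$. If $j\le m$, we also add $\hat A(t_j)Ux_j$ and reveal $U^T$ on it, which gives the answer to the query. By induction,
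\begin{equation}\label{eq:gauss}
Ux_j\in\operatorname{span}\{\hat v,\ G_1,\dots,G_j,\ \hat A(t_i)Ux_i\ (i<j)\},\qquad j\le m+1.
\end{equation}

Let $\Pi$ be the orthogonal projector onto the span of all rows of $G_1,\dots,G_{m+1}$. By rotation invariance, $\mathbb E\|\Pi e_1\|^2\le N(m+1)/N'$. For large $N'$, there is therefore an outcome in which the algorithm succeeds and $\|\Pi e_1\|^2\le3/4$. For this outcome, put $z=(I-\Pi)e_1/\|(I-\Pi)e_1\|^2$. Then $\|z\|\le2$, $e_1^Tz=1$, and $G_jz=0$ for all $j$. Multiply \eqref{eq:gauss} on the right by $z$. The vectors $w_j=(Ux_j)z$ define a span sequence for $(A,v)$, with $w_{m+1}\in V_m$, and
\[
\|w_{m+1}-u(1)\|=\|(Ux_{m+1}-u(1)e_1^T)z\|\le2\eps\|v\|.\qedhere
\]
\end{proof}

\subsection{A quadratic gate}

Consider the gradient flow of $\frac12\big((\alpha-s\gamma)^2+\gamma^2\big)$, where $s$ is time. The minimum over $\gamma$ is $\frac12\alpha^2/(1+s^2)$. Hence the flow acts on $\alpha$ mainly near $s=0$, although its coefficients are polynomials. We use it as a gate that opens at a prescribed time. Fourier transforms are normalized by $\hat f(\zeta)=\int f(s)e^{-i\zeta s}ds$.

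\begin{lem}\label{lem:gate}
There are real functions $\alpha,\gamma,\rho$ on $\R$ such that
\begin{equation}\label{eq:gate}
\rho=\alpha-s\gamma,\qquad\alpha'=-\rho,\qquad\gamma'=s\rho-\gamma,\qquad\alpha^2+\gamma^2\le1,
\end{equation}
and $\rho\in L^1(\R)\cap H^1(\R)$. The function $\hat\rho$ extends analytically from $(0,\infty)$ to $\re\zeta>0$. There is an absolute constant $C_0$ such that, for every $\omega\ge1$,
\[
|\hat\rho(\zeta)|\le e^{C_0\omega^{3/2}}\quad(\re\zeta\ge\tfrac12,\ |\zeta|\le3\omega),\qquad
|\hat\rho(\zeta)|\ge e^{-C_0\omega^{3/2}}\quad(\omega\le\zeta\le2\omega).
\]
\end{lem}

\begin{proof}
For $s\neq0$, with $\gamma=(\alpha-\rho)/s$, the differential equations are equivalent to
\begin{equation}\label{eq:gate2}
\alpha'=-\rho,\qquad\rho'=-(s^2+2-1/s)\rho+(1-1/s)\alpha .
\end{equation}
Given a bounded continuous $\alpha$ on $(-\infty,-4]$, the second equation has a unique bounded solution, and $|\rho(s)|\le\frac54s^{-2}\|\alpha\|_\infty$. Hence $\alpha\mapsto1-\int_{-\infty}^s\rho$ is a contraction. Its fixed point gives a solution with $(\alpha,\gamma)\to(1,0)$ at $-\infty$. We continue it to $\R$ by \eqref{eq:gate}. Since $(\alpha^2+\gamma^2)'=-2(\rho^2+\gamma^2)$, we have $\alpha^2+\gamma^2\le1$ and $\rho,\gamma\in L^2$. For $s\ge1$, Eq.~\eqref{eq:gate2} gives $|\rho|'\le1-s^2|\rho|$ almost everywhere. Thus $\rho=O(s^{-2})$ at $+\infty$ as well, and $\rho\in L^1$. Equation~\eqref{eq:gate2} also shows that $\rho\not\equiv0$.

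Take Fourier transforms in $\gamma'+\gamma=s\rho$ and $\rho'+\rho=-(s\gamma)'$. For $\zeta>0$ we obtain
\begin{equation}\label{eq:fourier}
\hat\rho'=(\zeta-i)\hat\gamma,\qquad\hat\gamma'=(1/\zeta+i)\hat\rho .
\end{equation}
This linear system provides the analytic continuation. Its solution does not vanish at $\zeta=1$, because $\rho$ is real and nonzero. Let $F=|\hat\rho|+\sqrt\omega\,|\hat\gamma|$, so that $c\le F(1)\le C\sqrt\omega$. Along segments in the convex region $\re\zeta\ge1/2$, $|\zeta|\le3\omega$, Eq.~\eqref{eq:fourier} gives $|F'|\le4\sqrt\omega F$. Hence, in this region,
\begin{equation}\label{eq:gronwall}
e^{-16\omega^{3/2}}F(1)\le F(\zeta)\le e^{16\omega^{3/2}}F(1).
\end{equation}
This proves the upper bound.

For real $\zeta>0$, Eq.~\eqref{eq:fourier} implies $\big(\im(\overline{\hat\rho}\,\hat\gamma)\big)'=|\hat\rho|^2+|\hat\gamma|^2$. Since $\hat\rho,\hat\gamma\in L^2$, it follows that
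\[
\Phi(\zeta):=\int_\zeta^\infty\big(|\hat\rho|^2+|\hat\gamma|^2\big)\le|\hat\rho(\zeta)|\,|\hat\gamma(\zeta)|\le-\tfrac12\Phi'(\zeta).
\]
Thus $\Phi$ decays exponentially, and $\rho\in H^1$. Moreover, for $\zeta\in[\omega,2\omega]$,
\[
|\hat\rho(\zeta)|\,F(\zeta)\ge\Phi(\zeta)\ge\frac1{2\omega}\int_{2\omega}^{3\omega}F^2 .
\]
The lower bound now follows from \eqref{eq:gronwall}.
\end{proof}

Translates of $\rho$ reproduce oscillations on a bounded interval, as follows.

\begin{lem}\label{lem:synth}
Let $T,\omega\ge1$ and $J=[-2T,3T]$. There is a function $\chi:J\to[0,1]$ such that, for $\zeta\in[\omega,2\omega]$ and $t\in[0,T]$,
\[
\Big|\int_J\chi(x)e^{i\zeta x}\rho(t-x)\,dx-\hat\rho(\zeta)e^{i\zeta t}\Big|\le Ce^{C_0\omega^{3/2}-\omega T/4}.
\]
\end{lem}

\begin{proof}
Let $\chi$ be the convolution of the indicator of $[-T,2T]$ with the centered Gaussian density of variance $2T/\omega$. Outside $J$ we have $\chi\le e^{-\omega T/4}$. Since $\rho\in L^1$, we may replace $J$ by $\R$. The integral then equals
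\[
\frac{e^{i\zeta t}}{2\pi i}\int_\R e^{-s^2T/\omega}\,\hat\rho(\zeta+s)\,\frac{e^{i(T+t)s}-e^{-i(2T-t)s}}{s}\,ds .
\]
The part with $|s|>\omega/2$ is $O(e^{-\omega T/4})$, since $\hat\rho$ is bounded on $\R$. Move the remaining segment to the lower semicircle $|s|=\omega/2$. Then move the term containing $e^{i(T+t)s}$ to the upper semicircle. The residue at $0$ contributes $\hat\rho(\zeta)e^{i\zeta t}$. At $s=\frac\omega2e^{\pm i\theta}$, $0\le\theta\le\pi$, the product of the Gaussian and the corresponding exponential has modulus at most
\[
\exp\Big(-\frac{\omega T}4(\cos2\theta+2\sin\theta)\Big)\le e^{-\omega T/4}.
\]
Lemma~\ref{lem:gate} bounds $\hat\rho(\zeta+s)$ on both semicircles, which completes the estimate.
\end{proof}

\subsection{The test problem}

Fix $b\ge T\ge1$ and $0<\eta\le1$, and let $J=[-2T,3T]$. In this subsection time runs over $[0,T]$. On $\ell^2=\ell^2(\mathbb N_0)$, define
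\[
(Sy)_i=y_{i+1},\qquad B=b^2(I-S)^*(I-S)+I,\qquad\mathbf e=\sqrt b\,(1,0,0,\dots).
\]
The operator $B$ describes damped diffusion on a chain. From $SS^*=I$ and $y_0^2=\sum_i(y_i^2-y_{i+1}^2)\le2\|y\|\,\|(I-S)y\|$, we get
\begin{equation}\label{eq:chain}
SB=S-b^2(I-S)^2,\qquad S\mathbf e=0,\qquad\langle\mathbf e,y\rangle^2\le\langle By,y\rangle .
\end{equation}

Let $\mathcal Y=L^2(J;\ell^2)$, on which $S$ and $B$ act pointwise. A state is a tuple $u=(a,g,y,\mathsf a,\mathsf g)$, with
\[
a,g\in L^2(J),\qquad y\in\mathcal Y,\qquad\mathsf a,\mathsf g\in L^2(J;\mathcal Y).
\]
We write the variable in $J$ as a subscript. For $x,\xi\in J$, put
\[
r_x(u)=a_x-(t-x)g_x+\eta\langle\mathbf e,y_x\rangle,\qquad
\mathsf r_\xi(u)=\mathsf a_\xi-(t-\xi)\mathsf g_\xi+\eta y .
\]
Define the self-adjoint operator $H(t)$ by
\begin{equation}\label{eq:H}
\langle H(t)u,u\rangle=\|r\|^2+\|g\|^2+\langle By,y\rangle+\|\mathsf r\|^2+\|\mathsf g\|^2 .
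\end{equation}
It is quadratic in $t$. Since $|t-x|\le3T\le3b$ and $J$ has length $5T$, there is an absolute constant $C_2\ge2$ such that
\begin{equation}\label{eq:Hbounds}
0\preceq H(t)\preceq C_2b^2I,\qquad\|H''(t)\|=2,\qquad t\in[0,T].
\end{equation}
The equation $u'=-H(t)u$ reads
\begin{equation}\label{eq:system}
\begin{gathered}
a'=-r,\qquad g_x'=(t-x)r_x-g_x,\qquad y'=-By-\eta\,r\mathbf e-\eta\int_J\mathsf r_\xi\,d\xi,\\
\mathsf a'=-\mathsf r,\qquad\mathsf g_\xi'=(t-\xi)\mathsf r_\xi-\mathsf g_\xi .
\end{gathered}
\end{equation}
The initial vector $v$ has $a_x=\alpha(-x)$ and $g_x=\gamma(-x)$, and its other components are zero. Thus $\|v\|^2\le5T$.

Informally, the source $(a_x,g_x)$ sends a pulse into its own chain $y_x$ near time $x$. The receiver $(\mathsf a_\xi,\mathsf g_\xi)$ records the state of all chains near time $\xi$, and keeps it until time $T$. To leading order in $\eta$, the recorded vector is $\eta^2Z_\xi$, where
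\begin{equation}\label{eq:Z}
z_x(t)=\int_0^t\rho(s-x)\,e^{-(t-s)B}\mathbf e\,ds,\qquad Z_\xi=\int_0^T\rho(\xi-t)\,z(t)\,dt\in\mathcal Y .
\end{equation}

\begin{lem}\label{lem:record}
Let $\eta=\eps^{1/3}$. Suppose that a span sequence for $(H,v)$ satisfies $\dist(u(T),V_m)\le3\eps\|v\|$. Then there is an $S$-invariant subspace $W\subset\mathcal Y$, of dimension at most $m$, on which $S$ is nilpotent and for which
\begin{equation}\label{eq:close}
\int_J\dist(Z_\xi,W)^2\,d\xi\le CT\eps^{2/3}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the subspace.} For a finite-dimensional $S$-invariant subspace $W$, let $\mathcal K(W)$ be the space of states with $Sy\in W$ and $\mathsf a_\xi,\mathsf g_\xi\in W$ for almost every $\xi$. We have $v\in\mathcal K(\{0\})$. Let $w\in\mathcal K(W)$ have chain component $y$, and put $W^+=W+\R y$. Then $SW^+\subset W$, so $W^+$ is invariant, and $S$ is nilpotent on $W^+$ if it is nilpotent on $W$. Moreover, $\mathsf r_\xi(w)\in W^+$. Equations \eqref{eq:chain} and \eqref{eq:system} now show that $H(t)w\in\mathcal K(W^+)$ for every $t$. By induction, $V_m\subset\mathcal K(W)$ for an invariant $W$ of dimension at most $m$ on which $S$ is nilpotent.

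\emph{Step 2: the chains.} The function $z_x$ solves $z_x'+Bz_x=\rho(t-x)\mathbf e$, with $z_x(0)=0$. Take the inner product with $z_x$ and use \eqref{eq:chain}. This gives $\int_0^T\|B^{1/2}z_x\|^2dt\le\|\rho\|_{L^2}^2$. Taking the inner product with $z_x'$ and integrating by parts gives
\[
\int_0^T\|z_x'\|^2dt+\tfrac12\|B^{1/2}z_x(T)\|^2
=\rho(T-x)\langle\mathbf e,z_x(T)\rangle-\int_0^T\rho'(t-x)\langle\mathbf e,z_x\rangle\,dt .
\]
Hence $\int_0^T\|z_x'\|^2dt\le\frac12\|\rho\|_\infty^2+\|\rho'\|_{L^2}\|\rho\|_{L^2}$. After integration in $x$,
\begin{equation}\label{eq:zbound}
\int_0^T\big(\|B^{1/2}z\|^2+\|z'\|^2\big)\,dt\le CT .
\end{equation}

Define an approximate solution $\tilde u$, with $\tilde u(0)=v$, by
\[
\tilde a_x=\alpha(t-x),\quad\tilde g_x=\gamma(t-x),\quad\tilde y=-\eta z,\quad\tilde{\mathsf a}=0,\quad
\tilde{\mathsf g}_\xi=-\frac{\eta^2(t-\xi)}{1+(t-\xi)^2}\,z .
\]
Then $\mathsf r_\xi(\tilde u)=-\eta^2z/(1+(t-\xi)^2)$. Let $w$ be any state, with last component $\mathsf g(w)$. By \eqref{eq:gate}, \eqref{eq:H}, and the equation for $z$, the terms containing $\rho$ cancel in the residual, and
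\[
\langle\tilde u'+H\tilde u,w\rangle
=-\eta^2\int_J\langle\mathbf e,z_x\rangle\,r_x(w)\,dx+\langle\mathsf r(\tilde u),\mathsf r(w)\rangle+\langle\tilde{\mathsf g}'+\tilde{\mathsf g},\mathsf g(w)\rangle .
\]
The functions $1/(1+s^2)$ and $s/(1+s^2)$ belong to $H^1(\R)$. Therefore the right-hand side has modulus at most
\[
C\eta^2\big(\|B^{1/2}z\|+\|z'\|\big)\langle Hw,w\rangle^{1/2}.
\]
Choose $w=\tilde u-u$. The left-hand side becomes $\frac12(\|w\|^2)'+\langle Hw,w\rangle$. Integrating and using \eqref{eq:zbound}, we get
\begin{equation}\label{eq:yerr}
\int_0^T\|y+\eta z\|^2dt\le\int_0^T\langle Hw,w\rangle\,dt\le C\eta^4T .
\end{equation}

\emph{Step 3: the receivers.} Equations \eqref{eq:gate} and \eqref{eq:system} give the exact identity
\[
\frac d{dt}\big(\alpha(\xi-t)\mathsf a_\xi-\gamma(\xi-t)\mathsf g_\xi\big)=-\eta\,\rho(\xi-t)\,y(t).
\]
Define $(\mathcal Ru)_\xi=\alpha(\xi-T)\mathsf a_\xi-\gamma(\xi-T)\mathsf g_\xi$. The map $\mathcal R$ is a contraction into $L^2(J;\mathcal Y)$, and it sends $\mathcal K(W)$ into $L^2(J;W)$. Integrate the identity over $[0,T]$. Since $\rho\in L^1$, Young's convolution inequality and \eqref{eq:yerr} give $\|\mathcal Ru(T)-\eta^2Z\|\le C\eta^3\sqrt T$. Thus
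\[
\dist\big(Z,L^2(J;W)\big)\le\eta^{-2}\big(C\eta^3\sqrt T+3\eps\sqrt{5T}\big),
\]
which is \eqref{eq:close}.
\end{proof}

It remains to show that the chains cannot share their dimensions in $W$. We do this by estimating one determinant in two ways.

\begin{lem}\label{lem:det}
There are absolute constants $c_1,C_1>0$ with the following property. If $1\le\omega\le c_1T^2$ and $\eps\le e^{-C_1\omega^{3/2}}$, then every subspace $W$ as in Lemma~\ref{lem:record} satisfies $\dim W\ge c\,bT\sqrt\omega$.
\end{lem}

\begin{proof}
We complexify all spaces. For $\zeta\in[\omega,2\omega]$, put
\[
\mu(\zeta)=2\operatorname{arsinh}\frac{\sqrt{1+i\zeta}}{2b},\qquad q(\zeta)=e^{-\mu(\zeta)}.
\]
Since $\omega\le c_1b^2$, for small $c_1$ we have
\begin{equation}\label{eq:mu}
\frac{c\sqrt\omega}b\le\re\mu\le|\mu|\le\frac{C\sqrt\omega}b\le1,\qquad|\mu'|\le\frac C{b\sqrt\omega}.
\end{equation}
Using $b^2(1-q)^2=q(1+i\zeta)$, substitution shows that
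\[
\phi(\zeta):=(B+i\zeta I)^{-1}\mathbf e=\frac q{b^{3/2}(1-q)}\,(1,q,q^2,\dots).
\]
In particular, $S\phi=q\phi$ and $c\,\omega^{-3/2}\le\|\phi\|^2\le C\omega^{-3/2}$. By \eqref{eq:mu}, there is an absolute constant $\theta\in(0,1)$ such that
\begin{equation}\label{eq:band}
\bigg|\frac{q(\omega)-q(\zeta)}{1-\overline{q(\omega)}\,q(\zeta)}\bigg|\le\frac18,\qquad\omega\le\zeta\le(1+\theta)\omega .
\end{equation}
Let $\zeta_1,\dots,\zeta_n$ be the multiples of $2\pi/T$ in this interval, and write $\phi_k=\phi(\zeta_k)$. As $T\ge c_1^{-1/2}$, for small $c_1$ we have $\theta\omega T/7\le n\le\omega T$.

\emph{Step 1: extracting $n$ orthogonal vectors.} With $\chi$ from Lemma~\ref{lem:synth}, define
\[
\sigma_k(x)=\frac{\chi(x)e^{i\zeta_kx}}{\hat\rho(\zeta_k)},\qquad f_k(t)=\int_J\sigma_k(x)\rho(t-x)\,dx,\qquad\Sigma y=\Big(\int_J\sigma_k(x)\,y_x\,dx\Big)_{k=1}^n .
\]
For small $c_1$ we have $2C_0\omega^{3/2}\le\omega T/8$. Lemmas~\ref{lem:gate} and~\ref{lem:synth} then give
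\begin{equation}\label{eq:fk}
|f_k(t)-e^{i\zeta_kt}|\le Ce^{-\omega T/8},\qquad t\in[0,T].
\end{equation}
The functions $e^{i\zeta_kx}$ are orthogonal on $J$. By Bessel's inequality, $\|\Sigma\|^2\le5Te^{2C_0\omega^{3/2}}$, for functions with values in any Hilbert space. The map $\Sigma$ commutes with $S$. Hence $W_1=\Sigma W\subset(\ell^2)^n$ is $S$-invariant, $S$ is nilpotent on it, and $\dim W_1\le\dim W$.

The interval $J$ is invariant under $\xi\mapsto T-\xi$. Put
\[
h_j=\frac1T\int_J\sigma_j(T-\xi)\,\Sigma Z_\xi\,d\xi\in(\ell^2)^n .
\]
Applying the bound for $\Sigma$ twice to \eqref{eq:close}, we obtain
\begin{equation}\label{eq:hj}
\sum_{j=1}^n\dist(h_j,W_1)^2\le CTe^{4C_0\omega^{3/2}}\eps^{2/3}.
\end{equation}
By \eqref{eq:Z}, component $k$ of $h_j$ is
\[
h_{jk}=\frac1T\int_0^T\!\!\int_0^tf_j(T-t)f_k(s)\,e^{-(t-s)B}\mathbf e\,ds\,dt .
\]
We have $B\succeq I$, and $\|B^{-1/2}\mathbf e\|\le1$ by \eqref{eq:chain}. Thus $\int_0^\infty\|e^{-tB}\mathbf e\|\,dt\le\int_0^\infty\|B^{1/2}e^{-tB}\|\,dt\le C$. By \eqref{eq:fk}, up to an error of norm $Ce^{-\omega T/8}$, the vector $h_{jk}$ therefore equals
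\[
\frac1T\int_0^Te^{-i\zeta_jt}\big(e^{i\zeta_kt}I-e^{-tB}\big)\phi_k\,dt
=\delta_{jk}\phi_k-\frac1T(B+i\zeta_jI)^{-1}(I-e^{-TB})\phi_k .
\]
The last term has norm at most $\|\phi_k\|/(\omega T)$. Let $p_j\in(\ell^2)^n$ have component $j$ equal to $\phi_j/\|\phi_j\|$, and all other components zero. These vectors are orthonormal. With \eqref{eq:hj}, we get
\[
\sum_{j=1}^n\dist(p_j,W_1)^2\le C\omega^{3/2}Te^{4C_0\omega^{3/2}}\eps^{2/3}+C\omega^{3/2}n^2e^{-\omega T/4}+\frac{Cn^2}{(\omega T)^2}.
\]
The first term is at most $n/256$ if $C_1$ is large. The other two are bounded by an absolute constant, which is at most $n/256$ if $c_1$ is small. Hence the sum is at most $n/128$.

\emph{Step 2: the determinant.} Let $P$ be the orthogonal projector onto $W_1$. On the span of the $p_j$, the squared singular values of $I-P$ sum to at most $n/128$. Thus this span contains a subspace $X$ of dimension at least $n/2$ on which $\|(I-P)x\|\le\|x\|/8$.

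Let $q_0=q(\omega)$ and $Q=(q_0I-S)(I-\bar q_0S)^{-1}$. The operator $Q$ is a contraction, because
\[
\|(I-\bar q_0S)x\|^2-\|(q_0I-S)x\|^2=(1-|q_0|^2)\big(\|x\|^2-\|Sx\|^2\big)\ge0 .
\]
The $p_j$ are orthonormal eigenvectors of $Q$, so \eqref{eq:band} gives $\|Qx\|\le\|x\|/8$ on their span. For $x\in X$ it follows that $\|QPx\|\le\|x\|/4$ and $\|Px\|\ge7\|x\|/8$. Hence the restriction of $Q$ to its invariant subspace $W_1$ has at least $n/2$ singular values below $1/2$, and all the others are at most $1$. On the other hand, $S$ is nilpotent on $W_1$, so every eigenvalue of this restriction equals $q_0$. Therefore
\[
|q_0|^{\dim W_1}=\big|\det(Q|_{W_1})\big|\le2^{-n/2}.
\]
By \eqref{eq:mu}, $\dim W_1\ge c\,nb/\sqrt\omega\ge c\,bT\sqrt\omega$.
\end{proof}

\subsection{The optimal cost}

\begin{thm}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $0\le K\le L$ and $e^{-L}\le\eps\le\eps_0$. If an algorithm with $m$ products solves the endpoint problem on $\mathcal A_2(L,K)$, then
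\[
m\ge c\,\Psi\big(\log(1/\eps)\big).
\]
The bound $m\ge c\sqrt{L\log(1/\eps)}$ holds already on $\mathcal A_0(L,0)$.
\end{thm}

\begin{proof}
Write $\ell=\log(1/\eps)$. We begin with the classical argument for constant matrices. Let $p$ be the best uniform approximation of degree at most $m$ to $e^{-x}$ on $[0,L]$. Its error equioscillates at points $x_0<\dots<x_{m+1}$. The divided difference at these points provides weights $\pi_i>0$, with sum $1$, such that $\sum_i(-1)^i\pi_if(x_i)=0$ for all polynomials $f$ of degree at most $m$. Thus $p$ is also the weighted least-squares approximation, with the same error. Apply Lemma~\ref{lem:span} to $A=\operatorname{diag}(x_i)$ and $v=(\sqrt{\pi_i})_i$. It shows that this error is at most $3\eps$. Hence $p(0)\ge1/2$, while $|p|\le4e^{-\ell/2}$ on $[\ell/2,L]$. By the extremal growth property of Chebyshev polynomials,
\[
\tfrac18e^{\ell/2}\le T_m(1+2\ell/L)\le e^{2m\sqrt{\ell/L}} .
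\]
For small $\eps_0$, this gives $m\ge\sqrt{L\ell}/8$.

Next, assuming $K>0$, set
\[
\omega=\Big(\frac\ell{C_1}\Big)^{2/3},\qquad T=\Big(\frac K{C_2}\Big)^{1/3},\qquad b=\Big(\frac L{C_2T}\Big)^{1/2}.
\]
We have $\omega\ge1$ for small $\eps_0$, and $b\ge T$ because $K\le L$. We may assume $c_1\le1$. If $K=0$ or $\omega>c_1T^2$, then $K\le C\ell$, and the bound just proved suffices. Otherwise $T\ge1$, and we consider the test problem with $\eta=\eps^{1/3}$. By \eqref{eq:Hbounds}, the quadratic polynomial $A(t)=TH(Tt)$ satisfies \eqref{eq:class}. This change of time preserves the final state and the span sequences. Lemmas~\ref{lem:span}, \ref{lem:record}, and~\ref{lem:det} give
\[
m\ge c\,bT\sqrt\omega\ge c\,L^{1/2}K^{1/6}\ell^{1/3}.
\]
Since $\Psi(\ell)\le\sqrt{L\ell}+L^{1/2}K^{1/6}\ell^{1/3}$, the two lower bounds prove the theorem.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} proves \eqref{eq:main} and gives the following orders.

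\begin{cor}\label{cor:main}
For sufficiently large $L$, the least number of products has the following order, for both the endpoint and the interval problem.
\begin{itemize}
\item[(i)] Fix $d$, and let $e^{-L}\le\eps\le1/L$. For real symmetric matrix polynomials of degree at most $d$ with $0\preceq A(t)\preceq LI$ on $[0,1]$, the order is $L^{1/2}\log^{1/2}(1/\eps)$ if $d\le1$, and $L^{2/3}\log^{1/3}(1/\eps)$ if $d\ge2$.
\item[(ii)] Fix $k\ge4$ and $0<\kappa<k/3-1$, and let $\eps=L^{-\kappa}$. For real symmetric $C^k$ matrix functions with $0\preceq A(t)\preceq LI$, $\|A''(t)\|\le L$, and $\|A^{(k)}(t)\|\le L$ on $[0,1]$, the order is $L^{2/3}\log^{1/3}L$.
\end{itemize}
The implied constants depend only on $d$ in (i), and only on $k$ and $\kappa$ in (ii).
\end{cor}

\begin{proof}
In (i), $\log(L/\eps)\le2\log(1/\eps)$. For $d\le1$, take $K=0$. For $d\ge2$, the class contains $\mathcal A_2(L,L)$, and by Markov's inequality it is contained in $\mathcal A_d(C_dL,C_dL)$.

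The class in (ii) also contains $\mathcal A_2(L,L)$, which gives the lower bound. For the upper bound, split $[0,1]$ into the fewest intervals of equal length $h$ with $Lh^k\le\eps/4$. On each, let $P$ interpolate $A$ at $k$ distinct points. Rolle's theorem, applied to quadratic forms, gives $\|A-P\|\le Lh^k$ and $\|A''-P''\|\le Lh^{k-2}$. Hence $P+\frac\eps4I$ is positive semidefinite, and using it in place of $A$ changes the solution by at most $\eps\|v\|/2$. A product with this polynomial costs $k$ products with $A$. After the interval is rescaled to $[0,1]$, the coefficient belongs to $\mathcal A_{k-1}(2Lh,2Lh^3)$.

Apply Theorem~\ref{thm:upper} on each interval with accuracy $\eps h/4$. The accumulated error is at most $\eps\|v\|/2$. The condition on $\kappa$ makes $Lh^3$ grow like a positive power of $L$. Up to a constant, the total cost is therefore at most
\[
h^{-1}(Lh)^{1/2}(Lh^3)^{1/6}\log^{1/3}L=L^{2/3}\log^{1/3}L .\qedhere
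\]
\end{proof}

\section{Conclusions}\label{sec:concl}

For semidefinite matrix polynomials of fixed degree, the worst-case cost of the time-ordered exponential is governed by $\|A\|$ and $\|A''\|$. The square-root dependence on the stiffness extends from constant to affine coefficients, and the exponent is $2/3$ from degree two onward. The upper bounds are attained by a $\star$-discretization whose matrix equation is solved by forward substitution. The lower bound applies to every method that accesses $A$ through products with vectors. This includes Krylov and low-rank solvers for the Legendre matrix equation, stabilized Runge--Kutta methods, and exponential integrators implemented in that way.

Several questions remain open. At fixed accuracy and $K=L$, the bounds in \eqref{eq:main} differ by a factor $\log^{1/3}L$. The matrices in the lower bound are very large, and we have not determined the smallest size at which the exponent $2/3$ appears. Finally, the constants in Section~\ref{sec:trunc} were chosen for ease of proof, and we have neither analyzed nor tested the recurrence \eqref{eq:rec} in floating-point arithmetic.

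\end{document}
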